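\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asump}{Assumption}
\newtheorem{Prob}{Problem}
\newtheorem{Rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bd}{\mathbf d}
\newcommand{\W}{\mathbf W}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Minimum Energy of Federated Edge Learning\\ under a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much energy does an edge computing system need to train a model by a given deadline? Existing work tunes a chosen federated learning (FL) algorithm against an upper bound on its error. This paper determines the minimum over all algorithms, up to absolute constant factors in time and energy. We consider high-dimensional smooth non-convex problems with i.i.d.\ data and workers with arbitrary, unequal hardware. Algorithms may use any local computation, quantizer and channel code, and may adapt their schedules, processor speeds and transmit powers to the data. We show that the minimum equals, in order, $L\Delta/\varepsilon^2$ times the value of an explicit design problem for a single round. With orthogonal uplinks, separate quantization and channel coding is order-optimal. With a Gaussian multiple-access uplink of sufficient bandwidth, uncoded over-the-air aggregation is order-optimal. For identical workers, an $s$-fold speed-up needs uplink energy proportional to $s$ on orthogonal links, whereas over the air this energy need not grow with $s$. The lower bound rests on a smooth function that forces any algorithm to solve order $L\Delta/\varepsilon^2$ full-dimensional estimation problems in sequence, and on a converse for each of them that allows adaptive resource allocation.
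\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that stay on edge devices \cite{FedAvg}. The devices spend time and energy both on computing gradients and on communicating. A tighter deadline calls for faster processors or more workers, and more workers send more messages. The basic design question is how little energy suffices to reach a given accuracy by a given deadline.

Li, Cui and Lau \cite{LCL} pose this question for smooth non-convex machine learning (ML) problems with i.i.d.\ data, unequal workers and quantized messages in both directions. They bound the error of one family of algorithms, GenQSGD. They then compute a KKT point of the problem of minimizing its energy subject to that bound and a deadline. Other studies follow a similar plan with frequency scaling and power control \cite{Tran,Yang} or with asynchronous updates \cite{Alahyane}. These results give achievable costs. They do not say whether another algorithm could be far cheaper.

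Known lower bounds leave this open for two reasons. Firstly, the bounds from optimization theory concern queries \cite{Carmon,Arjevani}, rounds \cite{WBSS} or time. The closest are those of Tyurin et al.\ \cite{Shadowheart}, who find the optimal time of centralized methods with unequal workers, and of Tyurin \cite{Tyurin25,Tyurin26}, who includes the downlink and general networks. They assume that messages are sparsified vectors. They also use an oracle that reveals a new coordinate on rare lucky samples. Such an oracle is poorly suited to energy, because unlucky workers can stay silent. Secondly, the bounds for arbitrary encoders mostly concern a single estimation problem, over bit pipes \cite{ZDJW,Braverman,BHO} or Gaussian channels \cite{Gastpar,LBO}. Their applications to optimization reduce training to one such problem \cite{Jha,Kim}. They therefore miss the cost of communicating anew at each step of a non-convex descent.

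This paper solves the problem of \cite{LCL} over all algorithms, up to absolute constants. Let $D$ be the model dimension, $L$ the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\varepsilon$ the target gradient norm. Define
\begin{align}\label{eq:KS}
K\triangleq L\Delta/\varepsilon^2,\qquad S\triangleq\lfloor\sigma^2/\varepsilon^2\rfloor+1.
\end{align}
The contributions are as follows.
\begin{itemize}
\item \textbf{Minimum Energy over All Algorithms:} Training costs as much as $K$ copies of the cheapest valid round (Theorem~\ref{thm:main}). In a valid round, either one worker computes $S$ gradients alone, or worker $n$ computes $m_n\le S$ gradients and uploads $b_n\le D$ bits, the server multicasts $D$ bits, and
\[
\textstyle\sum_n m_nb_n\ge SD.
\]
In the worst case, local steps between aggregations, time-varying parameters, error feedback, event-triggered messages and joint source-channel coding gain only constant factors. We also treat separate energy budgets for the individual nodes.
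\item \textbf{Optimality of Over-the-Air Aggregation:} On a Gaussian multiple-access uplink, the condition becomes $\sum_n\sqrt{m_nb_n}\ge\sqrt{SD}$ with $\sum_nb_n\le D$, where $b_n$ is now received energy. Uncoded transmission attains the resulting bound when each round can use $D$ channel slots.
\item \textbf{Energy-Time Laws:} For identical workers on digital links, any sufficiently large speed-up over one worker forces the product of uplink bits and training time to grow as $D\sigma^2L^2\Delta^2/\varepsilon^6$. With frequency scaling, there is a regime in which the workers' energy scales as $T_{\max}^{-2/3}$ on orthogonal links and as $(NT_{\max})^{-1/2}$ over the air. Here $T_{\max}$ is the deadline and $N$ is the number of workers.
\end{itemize}

The main new result is the lower bound. The matching algorithm combines known parts: SGD \cite{GL}, the quantizer of QSGD \cite{QSGD}, the weighted aggregation of \cite{Shadowheart}, and analog aggregation \cite{Zhu,Amiri}. The lower bound follows \cite{Carmon,Arjevani} in revealing hidden vectors one at a time. Hard functions whose dimension is much smaller than $K$ have recently been found for the single-machine query problem \cite{LowDim}. Here we also need each hidden vector to carry $\Omega(D)$ bits and to enter the gradient linearly until it is found. The product $m_nb_n$ and the coherent gain over the air are known for one-shot estimation \cite{ZDJW,Braverman,BHO,Gastpar,LBO}. From that literature we take the factorization of transcripts and the idea of bounding posterior means of the noise.

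\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only. The infimum of an empty set is $\infty$.

\section{System Model}
The system has a server, with index $0$, and workers $n\in\mathcal N\triangleq\{1,\dots,N\}$. They seek an $\varepsilon$-stationary point of an unknown $f:\mathbb R^D\to\mathbb R$, that is, a point $\x$ with $\|\nabla f(\x)\|\le\varepsilon$.

\begin{Asump}[Smoothness]\label{as:smooth}
$\nabla f$ is $L$-Lipschitz and $f(\mathbf 0)-\inf f\le\Delta$.
\end{Asump}
\begin{Asump}[I.I.D.\ Samples with Bounded Variance]\label{as:var}
A query at $\x$ by any worker draws a fresh sample and returns a vector with mean $\nabla f(\x)$ and variance at most $\sigma^2$.
\end{Asump}

\emph{Computing.} All operations begin and end on the ticks of a clock with period $t_0$. A worker evaluates one query at a time. When worker $n$ begins a query, it chooses the duration $h$ and pays energy $a_n(h)\in[0,\infty]$. The answer arrives at the end. The function $a_n$ is convex, non-increasing, and infinite for $h<t_0$.

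\emph{Communication.} The link of node $n$ has $r_n$ slots per second. An input is chosen when a slot begins and the output arrives when it ends. The workers transmit to the server. The server multicasts to all workers, which see independent noise. Each link has one of two types.
\begin{itemize}
\item On a \emph{digital} link, the sender pays $p_n/r_n>0$ to deliver one bit, or stays idle for free. An idle slot delivers a fair coin, so only paid bits carry information. We set $c_n(x)\triangleq\min\{1,xr_n/p_n\}$.
\item On a \emph{Gaussian} link, the sender chooses $X\in\mathbb R$ and pays $X^2$. The output is $\sqrt{g_n}X$ plus standard normal noise. We set $c_n(x)\triangleq\frac12\log_2(1+g_nx)$.
\end{itemize}
Thus $k$ slots with total energy $E$ have capacity $kc_n(E/k)$, read as $0$ if $k=0$. This quantity is non-decreasing in $k$ and in $E$. The energy of $b$ bits in time $\tau$ is
\begin{align}\label{eq:e}
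e_n(b,\tau)\triangleq\inf\{E\ge0: kc_n(E/k)\ge b\},\qquad k=\lfloor r_n\tau\rfloor.
\end{align}
We call these uplinks \emph{orthogonal}. We also consider a \emph{shared} uplink with $r$ slots per second. There, worker $n$ pays $X_n^2$ and the server receives $\sum_n\sqrt{g_n}X_n$ plus standard normal noise. For a shared uplink we replace \eqref{eq:e} by $e_n(b,\tau)\triangleq b/g_n$ for $n\in\mathcal N$.

\emph{Algorithms.} Every decision of a node may be any measurable function of what that node has seen and of shared and private random seeds. All other processing is free. Any node may declare the output, and costs are counted up to that moment. An algorithm \emph{meets} a deadline and an energy budget if, on every problem satisfying Assumptions~\ref{as:smooth} and \ref{as:var}, it outputs an $\varepsilon$-stationary point within both limits with probability at least $2/3$.

\begin{Rmk}[Generality of the Model]
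The worker and link costs of \cite{LCL} correspond to digital links and $a_n(h)=\alpha_nC_nF_n^2$ for $h\ge C_n/F_n$, with $a_n(h)=\infty$ otherwise. Here $C_n$ is the number of cycles per gradient, $F_n$ is the frequency and $\alpha_n$ is a capacitance factor. Frequency scaling corresponds to $a_n(h)=\alpha_nC_n^3/h^2$. By Markov's inequality, the constraint $\E\|\nabla f\|^2\le C_{\max}$ of \cite{LCL} implies ours with $\varepsilon^2=3C_{\max}$.
\end{Rmk}

Let $M\triangleq\max\{T_{\max}/t_0,K,N,D\}$ and $\ell\triangleq\ln M$. Let $\nu=1$ for orthogonal uplinks and $\nu=2$ for a shared uplink. Throughout, we assume that the model is large compared with the number of workers.
\begin{Asump}[High Dimension]\label{as:dim}
$K\ge C_*$ and $D\ge C_*(N^\nu+\ell)\ell$, where $C_*$ is a sufficiently large absolute constant.
\end{Asump}

\section{Algorithm Description and Convergence Analysis}
We first describe an algorithm that repeats one round, and then bound its cost.

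\subsection{Algorithm Description}
A \emph{design} specifies a round of duration $\tau>0$. It is of one of two kinds.

In a \emph{solo} design, one worker $n$ evaluates $m_n=S$ queries. Its energy is $Sa_n(\tau/S)$, and the other nodes spend nothing.

A \emph{joint} design consists of integers $0\le m_n\le S$ and reals $0\le b_n\le D$, $n\in\mathcal N$, such that
\begin{align}\label{eq:cond}
\begin{cases}
\sum_nm_nb_n\ge SD&\text{for orthogonal uplinks},\\[2pt]
\sum_n\sqrt{m_nb_n}\ge\sqrt{SD}\ \text{ and }\ \sum_nb_n\le D&\text{for a shared uplink}.
\end{cases}
\end{align}
The energy of worker $n$ is $m_na_n(\tau/m_n)+e_n(b_n,\tau)$, where the first term is $0$ if $m_n=0$. The energy of the server is $e_0(D,\tau)$.

We only consider designs with finite energies. Put $\phi_n\triangleq m_nb_n/(SD)$. In a joint design, worker $n$ is \emph{active} if $\phi_n\ge1/(2N)$ (orthogonal uplinks) or $\phi_n>0$ (shared uplink).

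The quantizer $\mathbf Q$ acts on $\y\in\mathbb R^q$ as follows. It finds the least integer $j\ge0$ with $\|\y\|\le2^j\varepsilon$. It then rounds each coordinate at random, without bias, to an adjacent multiple of $2^j\varepsilon/\sqrt q$.

\begin{algorithm}[ht]
\caption{SGD with a Given Design}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\x^{(1)}=\mathbf 0$.
\FOR{$k=1,\dots,K_0$}
\STATE The solo worker, or each active worker $n$, averages $m_n$ queries at $\x^{(k)}$ to get $\mathbf G_n$.
\STATE \emph{Solo:} set $\hat{\mathbf g}=\mathbf G_n$.
\STATE \emph{Joint, orthogonal:} active worker $n$ selects $\lceil b_n\rceil$ coordinates of $\mathbf G_n$ uniformly using the shared seed, multiplies them by $D/\lceil b_n\rceil$, applies $\mathbf Q$ and uploads the result. The server forms the average $\mathbf G$ of these sparse vectors with weights proportional to $\phi_n$.
\STATE \emph{Joint, shared:} active worker $n$ sends $\sqrt{m_nb_n/(g_nS)}\,\mathbf G_n/\varepsilon$ in $D$ slots. The server multiplies the received vector by $\varepsilon/\sum_n\sqrt{m_nb_n/S}$ to get $\mathbf G$.
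\STATE In a joint design, the server multicasts $\hat{\mathbf g}=\mathbf Q(\mathbf G)$.
\STATE Set $\x^{(k+1)}=\x^{(k)}-\gamma\hat{\mathbf g}$.
\ENDFOR
\STATE Output $\x^{(k)}$ for a uniformly random $k\le K_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{Thm}[Achievability]\label{thm:up}
For suitable $K_0=\Theta(K)$ and $\gamma=\Theta(1/L)$, the following hold.
\begin{enumerate}
\item[(i)] For a design with duration $\tau$ and total energy $E$, Algorithm~\ref{alg} meets the deadline $O(K\tau)$ and the total energy budget $O(KE)$. A joint design on a shared uplink takes additional time $O(KD/r)$.
\item[(ii)] Consider orthogonal uplinks and a list of $\lceil K\rceil$ designs. Some algorithm meets a deadline and per-node energy budgets that are constant multiples of the corresponding totals of the list, provided that each solo worker may also pass one message of $O(D\ln K)$ bits to the next.
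\end{enumerate}
\end{Thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Optimization over All Algorithms}
\subsection{Problem Formulation}
\begin{Prob}[Energy Minimization over All Algorithms]\label{pr:all}
Find $E^*(T_{\max})$, the infimum of all $E$ such that some algorithm meets the deadline $T_{\max}$ and the total energy budget $E$.
\end{Prob}
\begin{Prob}[Energy Minimization for One Round]\label{pr:one}
Find $\mathcal E(\tau)$, the infimum of the total energy over all designs of duration $\tau$:
\[
\mathcal E(\tau)=\min\Big\{\min_{n\in\mathcal N}Sa_n(\tau/S),\ \ e_0(D,\tau)+\inf_{(m_n,b_n):\,\eqref{eq:cond}}\sum_{n\in\mathcal N}\big(m_na_n(\tau/m_n)+e_n(b_n,\tau)\big)\Big\}.
\]
\end{Prob}
Problem~\ref{pr:all} ranges over all interactive protocols. Problem~\ref{pr:one} has $2N$ variables, and $\mathcal E$ is non-increasing.

\subsection{Solution}
The next theorem shows that the resources of any successful algorithm can be divided into designs. A budget is a set $\mathcal B$ of permitted energy vectors $(E_0,\dots,E_N)$. It may limit the total, each node separately, or the uplinks only through the cost functions.

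\begin{Thm}[Converse]\label{thm:low}
Suppose that an algorithm meets the deadline $T_{\max}$ and the budget $\mathcal B$. Then there are a vector $(E_n)\in\mathcal B$ and a list of $\lceil K\rceil$ designs with total duration $O(T_{\max})$ in which every node $n$ has total energy $O(E_n)$.
\end{Thm}
\begin{IEEEproof}
See Section~\ref{sec:low}.
\end{IEEEproof}

For orthogonal uplinks, Theorems~\ref{thm:up}(ii) and \ref{thm:low} describe the whole region of feasible deadlines and per-node budgets, up to constants and one model transfer per worker. For the total energy, no model transfer is needed.

\begin{Thm}[Minimum Energy]\label{thm:main}
There is an absolute constant $C$ such that
\begin{align}\label{eq:main}
\frac KC\,\mathcal E\Big(\frac{CT_{\max}}K\Big)\le E^*(T_{\max})\le CK\,\mathcal E\Big(\frac{T_{\max}}{CK}\Big).
\end{align}
For a shared uplink, the upper bound requires $T_{\max}\ge CKD/r$.
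\end{Thm}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:up}(i). For the lower bound, take any $E>E^*(T_{\max})$. Theorem~\ref{thm:low} gives $\lceil K\rceil$ designs whose durations $\tau_i$ and total energies $E^{(i)}$ satisfy $\sum_i(\tau_i/T_{\max}+E^{(i)}/E)=O(1)$. One of them has $\tau_i=O(T_{\max}/K)$ and $E^{(i)}=O(E/K)$. Since $\mathcal E$ is non-increasing, the claim follows.
\end{IEEEproof}

\begin{Rmk}[Computing a Design]
For orthogonal uplinks, round each $m_n$ up to a number of the form $\min\{2^i,S\}$, and reduce $b_n$ so that $\phi_n$ is rounded down to a multiple of $1/(2N)$. With twice the duration, the energy at most doubles. Moreover $\sum_n\phi_n\ge1/2$, which is all that Appendix A uses. The cheapest such choice is a multiple-choice knapsack problem, which dynamic programming solves in time polynomial in $N$ and $\ln S$.
\end{Rmk}

\section{Lower Bound for All Algorithms}\label{sec:low}
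We construct a hard ML problem, divide any run on it into $\Omega(K)$ stages, and bound the cost of one stage.

\subsection{A Hard ML Problem}
Take a complete binary tree with leaves at level $0$ and root at level $J\ge1$. Number its vertices $1,\dots,2^{J+1}-1$ in post-order: left subtree, right subtree, then the vertex itself.

Reserve two disjoint blocks of coordinates for each level, called its left and right \emph{registers}. They have $D_0\triangleq\lfloor D/4\rfloor$ coordinates at level $0$ and $D_j\triangleq\lfloor D/(4J)\rfloor$ at each level $j\ge1$. All left children of a level use its left register, and all right children use its right register. The root uses a left register. Let $\y_v$ be the part of $\x$ in the register of $v$.

A vertex $v$ of level $j$ has an independent \emph{key} $\bt_v\sim\mathsf N(\mathbf 0,\mathbf I_{D_j})$. Put $\bu_v\triangleq\bt_v/\sqrt{D_j}$, and call the key \emph{regular} if $\frac12\le\|\bu_v\|^2\le2$.

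Fix smooth functions with the following properties.
\begin{itemize}
\item $\pi(\y)=\chi(\|\y\|)\y$, where $0\le\chi\le1$, $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$.
\item $w:\mathbb R\to[0,1]$ is non-decreasing, $w=0$ on $(-\infty,\frac14]$ and $w=1$ on $[\frac12,\infty)$.
\item $\beta:\mathbb R\to[0,1]$ is non-decreasing, $\beta=0$ on $(-\infty,\frac18]$, $\beta'\ge1$ on $[\frac14,\frac12]$ and $\beta=1$ on $[1,\infty)$.
\item $\psi$ is convex, $\psi=0$ on $[0,1]$ and $\psi'=1$ on $[2,\infty)$.
\end{itemize}
Define
\[
R_j\triangleq(3/2)^j,\quad H_0\triangleq5,\quad H_{j+1}\triangleq2H_j+17R_{j+1},\quad B_j\triangleq H_j+5R_{j+1}.
\]
For $v$ at level $j$, let $z_v\triangleq\ip{\bu_v}{\pi(\y_v/R_j)}$ and $w_v\triangleq w(z_v)$. Define functions $I_v$ of $\x$, and operators $\Phi_v$ acting on functions $P$ of $\x$, by
\begin{align}
\Phi_v[P]&\triangleq(1-w_v)I_v+w_v(P-B_j)-R_j\beta(z_v),\label{eq:Phi}\\
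I_v&\triangleq\begin{cases}-z_v&\text{if $v$ is a leaf},\\
\Phi_{v'}\big[\Phi_{v''}[-R_jz_v]\big]&\text{if $v$ has left child $v'$ and right child $v''$}.\end{cases}\label{eq:I}
\end{align}
Finally, for a large absolute constant $A_1$, let
\[
U(\x)\triangleq I_{\rm root}(\x)+A_1\sum_{j=0}^J\ \sum_{\text{registers $\y$ of level }j}2^j\psi(\|\y\|/R_j).
\]

In words, $I_v$ leads a descent through the left subtree, then through the right subtree, and then pulls $\y_v$ toward the key of $v$. Once this key is in place, \eqref{eq:Phi} switches the subtree off and frees its registers. Hence all $2^J$ leaves can have keys of dimension $\Omega(D)$.

We say that $\x$ \emph{hits} $v$ if $z_v\ge1/8$. Since $\|\pi\|\le3$, a hit implies
\begin{align}\label{eq:hit}
\ip{\bd}{\bt_v}\ge\sqrt{D_j}/24,\qquad \bd\triangleq\y_v/\|\y_v\|,
\end{align}
where $\bd\triangleq\mathbf 0$ if $\y_v=\mathbf 0$. A point that is independent of $\bt_v$ therefore hits $v$ with probability at most $e^{-D_j/1152}$. Let $U_k$ be $U$ with $w_v$ and $\beta(z_v)$ replaced by $0$ for all $v\ge k$.

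\begin{Lem}[Properties of the Hard Function]\label{lem:U}
\leavevmode
\begin{enumerate}
\item[(i)] If all keys are regular, then $\|\nabla^2U\|\le L_0$ for an absolute constant $L_0\ge1$, $U(\mathbf 0)-\inf U\le61\cdot2^J$, and $\|\nabla U\|=O((4/3)^J)$.
\item[(ii)] If all keys are regular and $\x$ does not hit the root, then $\|\nabla U(\x)\|\ge1/2$.
\item[(iii)] $U_k$ depends only on $\bt_1,\dots,\bt_k$. If $\x$ hits no $v\ge k$, then $\nabla U(\x)=\nabla U_k(\x)$.
\item[(iv)] If $k$ is a leaf and the earlier keys are regular, then $\nabla U_k(\x)=\mathbf q(\x)+\mathbf A(\x)\bt_k$. Here $\mathbf q$ and $\mathbf A$ depend only on the earlier keys, and $\|\mathbf A(\x)\|=O(D^{-1/2})$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Take the largest $J$ with $549L_02^J\le K$, so that $2^J=\Theta(K)$ and $J\le2\ell$. Set
\begin{align}\label{eq:f}
f(\x)\triangleq\frac{9L_0\varepsilon^2}{L}\,U\Big(\frac{L\x}{3L_0\varepsilon}\Big),
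\end{align}
and let each query return $\nabla f(\x)$ plus fresh $\mathsf N(\mathbf 0,\sigma^2\mathbf I/D)$ noise. From now on we identify a point with its rescaled version in \eqref{eq:f}, so that $\nabla f=3\varepsilon\nabla U$. For regular keys, Assumptions~\ref{as:smooth} and \ref{as:var} hold, and every $\varepsilon$-stationary point hits the root.

\begin{Rmk}[Bounded Second Moments]
We have $\|\nabla f\|=O(\varepsilon K^{0.42})$, which tends to $0$ with $\varepsilon$ for fixed $L$ and $\Delta$. For small $\varepsilon$, the converse therefore also holds under the second-moment bound of \cite[Assumption 5]{LCL} with any $G>\sigma$.
\end{Rmk}

\subsection{The Cost of One Stage}
Fix an algorithm, and let its nodes run until the deadline regardless of any declared output. We define an auxiliary run with a \emph{pointer}, which moves from $0$ to $1$ at tick $0$. If the pointer is $k$ and a query begun at a later tick hits $k$, the pointer moves to $k+1$ at that tick. Each query is answered using $U_k$ in place of $U$, where $k$ is the pointer just after the tick at which the query begins.

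\emph{Stage $k$} lasts from the tick at which the pointer reaches $k$ to the tick at which it leaves $k$. At a tick $s$ of a stage, we count only operations that began in the stage and have ended by $s$.
\begin{itemize}
\item $m_n(s)$ is the number of counted queries of worker $n$.
\item If the link of node $n$ has $q$ counted slots with total energy $E$, then $b_n(s)\triangleq\min\{D,qc_n(E/q)\}$. For a worker on a shared uplink, $b_n(s)\triangleq\min\{D,g_nE\}$.
\end{itemize}
These counters are non-decreasing in $s$. Given an integer $\rho\ge2$, call tick $s$ \emph{cheap} if $m_n(s)<S/\rho$ for all $n\in\mathcal N$ and at least one of the following holds:
\begin{itemize}
\item[(D)] $b_0(s)<D/\rho$;
\item[(U)] there are no $b_n'\in[0,b_n(s)]$ such that the pairs $(\rho m_n(s),b_n')$ satisfy \eqref{eq:cond}.
\end{itemize}

\begin{Lem}[Stages Rarely End Cheaply]\label{lem:stage}
There is an absolute integer $\rho$ with the following property. Let $k$ be a leaf. Condition on the tick at which stage $k$ begins, the seeds, the keys before $k$, and the noise of all operations begun earlier. If those keys are regular, the stage ends at a cheap tick with probability at most $1/10$.
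\end{Lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{Lem}[From a Stage to a Design]\label{lem:design}
Suppose that a stage of duration $t$ ends at a tick that is not cheap. Then there is a design of duration $\rho t$ in which each node has at most $\rho$ times the energy of its counted operations.
\end{Lem}
\begin{IEEEproof}
By convexity and monotonicity of $a_n$, the $m_n$ counted queries of worker $n$ cost at least $m_na_n(t/m_n)$. If some $m_n\ge S/\rho$, then $Sa_n(\rho t/S)\le\rho m_na_n(t/m_n)$, and we use the solo design of that worker.

Otherwise (D) and (U) both fail. Use the joint design $(\rho m_n,b_n')$ given by the failure of (U). Its computing energies are $\rho m_na_n(t/m_n)$, and $e_n(b_n',\rho t)$ is at most the counted uplink energy. With $\rho$ times the counted slots and energy, the downlink has capacity at least $\rho b_0\ge D$. This bounds $e_0(D,\rho t)$ as required.
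\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:low}}
Call it an \emph{accident} if a query or output of the auxiliary run hits a vertex beyond the value that the pointer had just before that tick. By Lemma~\ref{lem:U}(iii), the keys of such vertices are still independent of the history. There are $O(M^3)$ triples of tick, node and vertex, and every $D_j$ is $\Omega(C_*\ell)$. By \eqref{eq:hit} and chi-square concentration, the probability of an accident or an irregular key is at most $1/100$.

Without an accident, Lemma~\ref{lem:U}(iii) shows, tick by tick, that the auxiliary run equals the real run on $f$. If this run is successful and the keys are regular, the output hits the root. The pointer must then have reached the root, so all $2^J$ leaf stages ended before the output.

By Lemma~\ref{lem:stage}, the expected number of leaf stages that have regular earlier keys and end cheaply is at most $2^J/10$. This number reaches $2^{J-1}$ with probability at most $1/5$.

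Since $2/3>1/5+2/100$, some run stays within the deadline and the budget and has at least $2^{J-1}$ stages that do not end cheaply. Different stages count different operations. Lemma~\ref{lem:design} turns these stages into $\Omega(K)$ designs whose totals are at most $\rho$ times those of the run. Repeating each design $O(1)$ times gives the required list.\hfill\IEEEQED

\section{Energy-Time Trade-offs for Identical Workers}
We now solve Problem~\ref{pr:one} in two standard cases.

\begin{Cor}[Fixed Frequencies and Digital Links]\label{cor:fixed}
Suppose that a query takes time at least $h_0$ and energy $a$, and that $r_n=r_1$ and $p_n=p_1$ for all workers. For $\tau<Sh_0$, let $m\triangleq\lfloor\tau/h_0\rfloor$ and $b\triangleq\min\{D,\lfloor r_1\tau\rfloor\}$. If $Nmb\ge SD$ and $r_0\tau\ge D$, then $\mathcal E(\tau)$ is within a factor $2$ of
\[
SD\Big(\frac ab+\frac{p_1}{r_1m}\Big)+\frac{p_0D}{r_0}.
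\]
Otherwise $\mathcal E(\tau)=\infty$.
\end{Cor}
\begin{IEEEproof}
No solo design fits in time $\tau$. A joint design has $m_n\le m$ and $b_n\le b$. So \eqref{eq:cond} gives $Nmb\ge SD$, $\sum_nm_n\ge SD/b$ and $\sum_nb_n\ge SD/m$. Conversely, use $\lceil SD/(mb)\rceil$ workers with $(m_n,b_n)=(m,b)$.
\end{IEEEproof}

\begin{Cor}[The Price of a Speed-up]\label{cor:speed}
Suppose that a query takes time at least $h_0$, and that the speed-up $s\triangleq KSh_0/T_{\max}$ exceeds a large absolute constant. Any algorithm that meets the deadline needs a budget of $\Omega(sKD)$ bits on digital uplinks. In particular,
\[
(\text{uplink bits})\times T_{\max}=\Omega\big(h_0D\sigma^2L^2\Delta^2/\varepsilon^6\big).
\]
On orthogonal Gaussian uplinks of gain $g$, it needs uplink energy $\Omega(sKD/g)$. If $s\le\min\{N,S\}$ and the links are fast enough, these bounds are attained in time $O(T_{\max})$, whereas a shared uplink needs only energy $O(KD/g)$.
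\end{Cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:low} with $a_n(h)=0$ for $h\ge h_0$ and no limit on the server. Half of the designs have $\tau=O(Sh_0/s)$, which is below $Sh_0$. They are joint and have $m_n=O(S/s)$, so $\sum_nb_n=\Omega(sD)$. On Gaussian links, $e_n(b,\tau)\ge b/g$. For the upper bounds, apply Theorem~\ref{thm:up} with $\lceil s\rceil$ workers and $m_n=\lceil S/s\rceil$. Take $b_n=D$ for orthogonal uplinks and $b_n=D/\lceil s\rceil$ for a shared one. Appendix A bounds the uplink energy separately from the other costs.
\end{IEEEproof}

\begin{Cor}[Frequency Scaling]\label{cor:dvfs}
Let $a_n(h)=\kappa/h^2$ for $h\ge t_0$. Let the uplinks be Gaussian with gain $g$ and at least $D$ slots in time $\tau$. The least total energy of the workers in a joint design is
\[
\Theta\bigg(S\Big(\frac{\kappa D^2}{g^2\tau^2}\Big)^{1/3}\bigg)\ \text{ (orthogonal)},\qquad
\Theta\bigg(\Big(\frac{\kappa S^3D^3}{g^3N^2\tau^2}\Big)^{1/4}\bigg)\ \text{ (shared)},
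\]
provided that $m_*\ge\max\{1,S/N\}$ and $\lceil m_*\rceil\le\min\{S,\tau/t_0\}$. Here $m_*\triangleq(D\tau^2/(\kappa g))^{1/3}$ in the first case and $m_*\triangleq(SD\tau^2/(\kappa gN^2))^{1/4}$ in the second.
\end{Cor}
\begin{IEEEproof}
Worker $n$ has energy $\Theta(\kappa m_n^3/\tau^2+b_n/g)$. In the orthogonal case,
\[
\frac{\kappa m_n^3}{\tau^2}+\frac{b_n}g=\frac Dg\Big(\frac{m_n^3}{m_*^3}+\frac{b_n}D\Big)\ge\frac{m_nb_n}{gm_*},
\]
because $b_n\le D$. The sum is at least $SD/(gm_*)$. This order is attained by $\lceil S/m_*\rceil$ workers with $m_n=\lceil m_*\rceil$ and $b_n=D$.

In the shared case, let $\bar m$ be the mean of the $m_n$. By Jensen's inequality and Cauchy--Schwarz, the energy is at least $N\kappa\bar m^3/\tau^2+SD/(gN\bar m)\ge SD/(gNm_*)$. This order is attained by $m_n=\lceil m_*\rceil$ and $b_n=SD/(N^2m_*)$ for all $n$.
\end{IEEEproof}
In this regime, additional workers save no energy on orthogonal links. Over the air, the workers' energy falls as $N^{-1/2}$.

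\section{Conclusion}
We determined the minimum energy of federated edge learning under a deadline, over all algorithms and up to absolute constants in time and energy. Repeating one well-chosen round is order-optimal, and the choice is governed by condition \eqref{eq:cond}. The result is a worst-case statement for smooth functions, fresh i.i.d.\ samples and static channels. It does not cover systems with more workers than Assumption~\ref{as:dim} allows. For a shared uplink with far fewer than $D$ slots per round, only the lower bound is proved.

\section*{Appendix A: Proof of Theorem~\ref{thm:up}}
\emph{Second moments.} For $\y\in\mathbb R^q$, the quantizer is unbiased and has variance at most $4^j\varepsilon^2/4\le\|\y\|^2+\varepsilon^2$. Its integer output has $\ell_1$-norm at most $2q$, so a unary code uses $O(q+j)$ bits.

Condition on $\x^{(k)}$ and put $V_k\triangleq\|\nabla f(\x^{(k)})\|^2+\varepsilon^2$. Since $m_n\le S$ and $\sigma^2\le S\varepsilon^2$, we have $\E\|\mathbf G_n\|^2\le(S/m_n)V_k$.

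For orthogonal uplinks, the uploads are independent and unbiased, with second moments $O(V_k/\phi_n)$. The active workers have $\sum_n\phi_n\ge1/2$. So $\mathbf G$ has variance $O(V_k/\sum_n\phi_n)=O(V_k)$. For a shared uplink, $\mathbf G$ is unbiased, and by \eqref{eq:cond} its variance is at most
\[
\frac{\sum_nb_n\sigma^2/S+\varepsilon^2D}{\big(\sum_n\sqrt{m_nb_n/S}\big)^2}\le2\varepsilon^2.
\]
In all cases, $\E\hat{\mathbf g}=\nabla f(\x^{(k)})$ and $\E\|\hat{\mathbf g}\|^2\le A_0V_k$ for an absolute constant $A_0$.

\emph{Convergence.} Assume for now that all coded messages arrive correctly. Smoothness gives
\[
\E f(\x^{(k+1)})\le\E f(\x^{(k)})-\gamma\E\|\nabla f(\x^{(k)})\|^2+\tfrac12L\gamma^2A_0\E V_k.
\]
Take $\gamma=1/(200A_0L)$ and $K_0=\lceil80000A_0K\rceil$. Summing over $k$ yields
\[
\frac1{K_0}\sum_k\E\|\nabla f(\x^{(k)})\|^2\le\frac{2\Delta}{\gamma K_0}+\frac{\varepsilon^2}{200}\le\frac{\varepsilon^2}{100}.
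\]
The output is thus $\varepsilon$-stationary with probability at least $0.99$, and $\sum_k\E V_k=O(K\varepsilon^2)$.

\emph{Message lengths.} Every input of $\mathbf Q$ has conditional second moment $O(NV_k)$. With probability $1-O(1/M)$, all these inputs have norm at most $M^2\varepsilon$, so that $j=O(\ell)$. An active worker on an orthogonal uplink has $b_n\ge D/(2N)\ge\ell$. Hence it sends $O(b_n)$ bits per round, and the server sends $O(D)$ bits.

\emph{Channel coding.} Let $b\ge\ell$ and $E\triangleq e_n(b,\tau)<\infty$, and let $A$ be a constant positive integer. We claim that $Ab$ bits can be sent in time $O(\tau)$ with energy $O(E)$ and error probability at most $M^{-5}$. This is clear for a digital link.

For a Gaussian link, let $q\triangleq\min\{\lfloor r_n\tau\rfloor,\lceil b\rceil\}$ and $P\triangleq2^{2b/q}\ge2$. Then $qP/g_n=O(E)$. Indeed, $E=q(P-1)/g_n$ if $q=\lfloor r_n\tau\rfloor$, and otherwise $P\le4$ and $E\ge b/g_n$. Use $q'\triangleq2Aq$ slots. Except with probability $e^{-5b}$, the squared norm of the noise is at most $(\sqrt{q'}+\sqrt{10b})^2\le A'q'\sqrt P$, for a constant $A'$.

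As the noiseless received codewords, take a maximal set of points at mutual distance at least $3(A'q'\sqrt P)^{1/2}$ in the ball of radius $3(A'q'P)^{1/2}$. By comparing volumes, there are at least $P^{q'/4}=2^{Ab}$ points. Nearest-point decoding proves the claim. A union bound covers all $O(M^2)$ receptions.

\emph{Costs.} Rounding the query durations $\tau/m_n$ up to whole ticks at most doubles them and does not increase their energy. So the computing and the coded messages of a round take time $O(\tau)$, and each costs a constant multiple of its energy in the design. A shared uplink takes $D$ slots per round, and worker $n$ has expected transmit energy at most $(b_n/g_n)\E V_k/\varepsilon^2$. By Markov's inequality, the total uplink energy is $O(K\sum_nb_n/g_n)$ with probability at least $0.99$. This proves (i).

For (ii), at least half of the listed designs are of one kind. Keep these, and repeat each $O(1)$ times to fill $K_0$ rounds. The analysis above applies round by round, which settles the joint case. In the solo case, group the rounds by worker. Before handing over, a worker rounds the model without bias to a grid of spacing $\gamma\varepsilon/\sqrt D$. This adds at most $\varepsilon^2$ to the variance of $\hat{\mathbf g}$, which we absorb in $A_0$. With probability at least $0.99$, the norms of all the $\hat{\mathbf g}$ sum to $O(K\varepsilon)$. Each grid point is then an integer vector of $\ell_1$-norm $O(KD)$, which takes $O(D\ln K)$ bits.\hfill\IEEEQED

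\section*{Appendix B: Proof of Lemma~\ref{lem:U}}
\emph{Part (i).} For regular keys, $|z_v|\le5$. We claim that $-H_j\le I_v\le5R_j$ at level $j$. This holds for leaves. For $v$ at level $j+1$, the innermost function $-R_{j+1}z_v$ in \eqref{eq:I} lies in $[-5R_{j+1},5R_{j+1}]$. Each of the two operators preserves the upper bound and lowers the lower bound by at most $B_j+R_j$. Since $5R_{j+1}+2B_j+2R_j\le H_{j+1}$, the claim follows.

We have $H_j/2^j\le5+17\sum_{i\ge1}(3/4)^i=56$, which gives the bound on $U(\mathbf 0)-\inf U$. Moreover, whenever $\Phi_v[P]$ occurs in \eqref{eq:I} with $v$ at level $j$,
\begin{align}\label{eq:gap}
0\le I_v-P+B_j=O(2^j).
\end{align}

The gradients of $z_v$, $w_v$ and $\beta(z_v)$ are $O(R_j^{-1})$, and their Hessians are $O(R_j^{-2})$, in every dimension. Differentiating \eqref{eq:Phi} gives
\[
\|\nabla\Phi_v[P]\|\le\max\{\|\nabla I_v\|,\|\nabla P\|\}+O(2^j/R_j).
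\]
By induction, $\nabla I_v$ and $\nabla P$ are $O((4/3)^j)$. Differentiating again gives
\[
\|\nabla^2\Phi_v[P]\|\le\max\{\|\nabla^2I_v\|,\|\nabla^2P\|\}+O\Big(\frac{(4/3)^j}{R_j}+\frac{2^j}{R_j^2}\Big).
\]
The last term is $O((8/9)^j)$, which is summable over $j$. Hence $\|\nabla^2I_{\rm root}\|=O(1)$. The $\psi$-terms of level $j$ have gradients $O((4/3)^j)$ and Hessians $O((8/9)^j)$. This proves (i).

\emph{Part (ii).} First suppose that a register $\y$ of level $j$ has $\|\y\|>2R_j$. At every level above $j+1$, $I_v$ depends on $\y$ only through $I_{v'}$ and $I_{v''}$. Their coefficients are non-negative, sum to at most $1$, and do not involve $\y$. Hence $\|\nabla_{\y}I_{\rm root}\|=O((4/3)^j)$. The $\psi$-term of $\y$ has gradient norm $A_1(4/3)^j$. So $\|\nabla U\|\ge1$ if $A_1$ is large.

Now suppose that every register of every level $j$ has norm at most $2R_j$, so that $\pi$ acts as the identity. Walk down from the root, keeping $z_v<1/4$ at the current vertex $v$. If $v$ is a leaf, stop at $v$. Otherwise examine its left child and, if needed, its right child. For the examined child $u$:
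\begin{itemize}
\item if $z_u<1/4$, move to $u$;
\item if $1/4\le z_u\le1/2$, stop at $u$;
\item if $z_u>1/2$, go on to the right child, or stop at $v$ if $u$ is the right child.
\end{itemize}
Let $u$ now be the stopping vertex and $j$ its level. Then $z_u\le1/2$. Every gate $w$ passed on the way is constant near $\x$. So near $\x$, $I_{\rm root}$ depends on $\y_u$ only through $z_u$.

We claim that $\partial I_{\rm root}/\partial z_u\le-R_j$. If $z_u<1/4$, then $z_u$ enters through the term $-R_jz_u$ and possibly through $-R_j\beta(z_u)$, and the claim is clear. If $z_u\in[\frac14,\frac12]$, it enters through $\Phi_u[P]$, where $P$ does not involve $\y_u$. The derivative is then
\[
(1-w_u)\frac{\partial I_u}{\partial z_u}-w'(z_u)(I_u-P+B_j)-R_j\beta'(z_u)\le-R_j,
\]
by \eqref{eq:gap} and because $I_u$ is non-increasing in $z_u$.

Consequently $\nabla_{\y_u}U=-\kappa_1\bu_u+\kappa_2\y_u$ with $\kappa_1\ge1$ and $\kappa_2\ge0$, and $\kappa_2=0$ unless $\|\y_u\|>R_j$. If $\kappa_2=0$ or $\ip{\bu_u}{\y_u}\le0$, this vector has norm at least $\|\bu_u\|\ge1/2$. Otherwise $0<\ip{\bu_u}{\y_u/\|\y_u\|}\le z_u\le1/2$. Its component orthogonal to $\y_u$ then has norm at least $(\frac12-\frac14)^{1/2}=\frac12$. This proves (ii).

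\emph{Parts (iii) and (iv).} If $\x$ hits no $v\ge k$, all the replaced terms vanish near $\x$, so $U=U_k$ there.

Apart from $w_v$ and $\beta(z_v)$, the key of $v$ enters only through the term $-R_jz_v$ of \eqref{eq:I}. The coefficient of this term in $I_{\rm root}$ is the product of the following factors:
\begin{itemize}
\item $1-w_u$ for each non-root vertex $u$ on the path from $v$ to the root;
\item the gate of the left sibling of each right child on this path;
\item the gates of both children of $v$, if $v$ is not a leaf.
\end{itemize}
For $v\ge2$, one of these factors is $w_{v-1}$. Indeed, if $v$ is not a leaf, then $v-1$ is its right child. If $v$ is a leaf, then $v-1$ is the left sibling of the lowest right child on the path. So no key beyond $k$ appears in $U_k$, which proves (iii).

For a leaf $k$, the only term of $U_k$ that involves $\bt_k$ is $-\Lambda(\x)\ip{\bt_k}{\pi(\y_k)}/\sqrt{D_0}$. Here $\Lambda$ is a product of gates of earlier vertices, at most one per level. Thus $0\le\Lambda\le1$ and $\|\nabla\Lambda\|=O(\sum_jR_j^{-1})=O(1)$. Differentiating this term proves (iv).\hfill\IEEEQED

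\section*{Appendix C: Proof of Lemma~\ref{lem:stage}}
Write $\bt\triangleq\bt_k$. Under the conditioning, $\bt$ is still standard normal. Freeze the pointer at $k$ and continue the run until the deadline. This changes nothing up to the first hit of $k$. For a query, let $\bd$ be its direction in \eqref{eq:hit}. Hidden constants below do not depend on $\rho$. We choose $\rho$ first and $C_*$ afterwards.

If $S\le\rho$, no counted query has ended by a cheap tick. Until one ends, the run does not depend on $\bt$, so \eqref{eq:hit} and a union bound prove the lemma. Assume from now on that $S>\rho$, so that $\sigma^2/\varepsilon^2\ge S/2$.

\subsection*{Step 1: Reduction to Gaussian observations}
By Lemma~\ref{lem:U}(iv), an answer is a known vector plus $3\varepsilon\mathbf A\bt$ plus $\mathsf N(\mathbf 0,\sigma^2\mathbf I/D)$ noise. Choose $\lambda>0$ with $\lambda^2=O(1/S)$ and $3\varepsilon\|\mathbf A\|\le\lambda\sigma/\sqrt D$ everywhere. When the $i$th counted query of worker $n$ ends, give the worker
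\[
\mathbf Y_{n,i}\triangleq\lambda\bt+\Z_{n,i},
\]
where the $\Z_{n,i}$ are independent standard normal vectors. The worker can simulate the answer by adding to $3\varepsilon\mathbf A\mathbf Y_{n,i}/\lambda$ the known vector and independent Gaussian noise of covariance $\sigma^2\mathbf I/D-9\varepsilon^2\mathbf A\mathbf A^T/\lambda^2\succeq\mathbf 0$. So we may assume that the run depends on $\bt$ only through the $\mathbf Y_{n,i}$. Put
\[
\W_n(s)\triangleq\sum_{i\le m_n(s)}\Z_{n,i}.
\]

Given everything that the nodes have seen by tick $s$, the posterior of $\bt$ is Gaussian with precision $\varpi\triangleq1+\lambda^2\sum_nm_n(s)$ and mean $\lambda\sum_{n,i}\mathbf Y_{n,i}/\varpi$. Adaptive sampling does not affect this formula, because the sampling decisions are functions of what was seen. Hence
\[
\bt-\lambda\sum_n\W_n(s)=\varpi\bt-\lambda\sum_{n,i}\mathbf Y_{n,i}
\]
is conditionally $\mathsf N(\mathbf 0,\varpi\mathbf I)$. At a cheap tick, $\varpi=O(N)$. So with probability $1-O(1/M)$, every query begun at a cheap tick satisfies
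\begin{align}\label{eq:post}
\ip{\bd}{\bt}\le\lambda\sum_n\ip{\bd}{\W_n(s)}+O(\sqrt{N\ell}).
\end{align}

A chi-square variable with $D_0$ degrees of freedom exceeds $D$ with probability $e^{-\Omega(D)}$. A union bound over the at most $(M+1)^N$ vectors of counts shows that, except with probability $M^{-10}$,
\begin{align}\label{eq:norm}
\Big\|\sum_{n\in\mathcal I}\W_n(s)\Big\|^2\le D\sum_{n\in\mathcal I}m_n(s)\qquad\text{for all $s$ and all }\mathcal I\subseteq\mathcal N.
\end{align}

\subsection*{Step 2: Replacing a link by noise}
We use a standard change of measure. Suppose that two laws $\mathbb P$ and $\mathbb P'$ of a run differ only in that certain outputs have conditional densities $\mathsf p_i$ and $\mathsf q_i$, respectively. If $\prod_i\int\mathsf p_i^2/\mathsf q_i\le\Gamma$ on every path, then every event $\mathcal A$ satisfies
\begin{align}\label{eq:com}
\mathbb P(\mathcal A)^2\le\Gamma\,\mathbb P'(\mathcal A).
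\end{align}
Indeed, the squared likelihood ratio divided by the running product is a $\mathbb P'$-martingale of mean $1$. So the ratio has second moment at most $\Gamma$, and Cauchy--Schwarz gives \eqref{eq:com}.

Fix a tick $s$, a link, one of its receivers, and a number $b$. The number $q$ of counted slots is then fixed. \emph{Cap} the link at $b$: its sender falls silent as soon as its next symbol would raise $qc_n(E/q)$, or $g_nE$ on a shared uplink, above $b$. Let $\mathbb P$ be the law of the capped run. There is a law $\mathbb P'$ under which the receiver's counted outputs ignore this sender, with $\Gamma=2^{4b}$:
\begin{itemize}
\item On a digital link, use fair coins. A paid slot contributes a factor $2$ and an idle slot a factor $1$.
\item On a Gaussian link, use $\mathsf N(0,1+P)$ outputs with $P\triangleq2^{2b/q}-1$. A slot with received amplitude $\xi$ contributes $(1+P)(1+2P)^{-1/2}e^{\xi^2/(1+2P)}$. Since $\sum\xi^2\le qP$, the product is at most $(1+P)^qe^{qP/(1+P)}\le(1+P)^{2q}=2^{4b}$.
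\item On a shared uplink, delete the sender's term from the sum. The product is $e^{\sum\xi^2}\le e^b$.
\end{itemize}

\subsection*{Step 3: The downlink}
Fix a worker $n$ and a tick $s$. Consider the event that its query at $s$ hits $k$ while $m_n(s)<S/\rho$ and $b_0(s)<D/\rho$. Cap the downlink at $D/\rho$, and delete the signal $\lambda\bt$ from $\mathbf Y_{n,i}$ for $i\ge S/\rho$. On the event considered, the run up to $s$ is unchanged.

For $\mathbb P'$, replace the receptions of worker $n$ as in Step 2, and delete the signal from its remaining observations. Each such observation contributes a factor $e^{\lambda^2\|\bt\|^2}$. So, given any $\bt$ with $\|\bt\|^2\le D$, we may take $\Gamma=e^{O(D/\rho)}$.

Under $\mathbb P'$, the query is independent of $\bt$ and hits $k$ with probability at most $e^{-D_0/1152}$. Apply \eqref{eq:com} given $\bt$, and average using Jensen's inequality. For large $\rho$, the event has probability $e^{-\Omega(D)}$. By a union bound over $n$ and $s$, a hit at a cheap tick satisfying (D) has probability $O(1/M)$.

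\subsection*{Step 4: One uplink}
It remains to treat (U). We must stop the run before it uses too many resources in total, without creating dependence among the workers. We do so with independent local thresholds. For orthogonal uplinks, let $\eta_n$, $n\in\mathcal N$, be independent exponential variables of mean $\bar\eta\triangleq100SD/\rho$. For a shared uplink, let $\eta_n=\infty$.

At the end of tick $s$, worker $n$ raises at most one flag.
\begin{itemize}
\item It raises \emph{hit} if $s$ is not the first tick of the stage and it has just begun a query that hits $k$.
\item Otherwise it raises \emph{limit} if $m_n(s+1)\ge S/\rho$ or $m_n(s+1)b_n(s+1)>\eta_n$. These counters are already determined by its own decisions up to $s$.
\end{itemize}
The flags are used only in the analysis. Let $\zeta$ be the first tick with a flag, or the last tick if there is none. From now on, $m_n$, $b_n$ and $\W_n$ denote the values at $\zeta$. Note that $m_n<S/\rho$ always.

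Let $\Pi$ consist of all channel outputs and flags up to $\zeta$. Let $\omega_n$ consist of $(\Z_{n,i})_i$, the simulation noise of worker $n$, and $\eta_n$.

\emph{Claim.} Let $\mathbf e$ be a function of $(\bt,\Pi,(\omega_{n'})_{n'\ne n})$ with $\|\mathbf e\|\le1$. Except with probability $2M^{-10}$,
\begin{align}\label{eq:link}
\ip{\mathbf e}{\W_n}^2\le88\,m_n(b_n+\ell).
\end{align}

If $b_n=D$, this follows from \eqref{eq:norm}. For the case $b_n<D$, fix the values $s$ of $\zeta$, $m$ of $m_n$ and $b$ of $\lceil b_n\rceil$, and the flag of worker $n$ at $s$. There are $O(M^3)$ choices. Run up to tick $s$ with the link of $n$ capped at $b$. This changes nothing on the event that the fixed values occur. In this run, compute $\mathbf e$ using the fixed tick and the fixed flag of $n$, and set it to $\mathbf 0$ if it is undefined.

Under the law $\mathbb P'$ of Step 2, worker $n$ influences no channel output and no other node. So $\mathbf e$ is independent of $\Z_{n,1},\dots,\Z_{n,m}$, and
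\[
\mathbb P'\Big(\big\langle\mathbf e,\textstyle\sum_{i\le m}\Z_{n,i}\big\rangle^2>8m(b+10\ell)\Big)\le2e^{-4b}M^{-40}.
\]
By \eqref{eq:com}, the same event has probability $O(M^{-20})$ under $\mathbb P$. Summing over the choices proves the claim.

Since $m_n<S/\rho$, Doob's inequality gives $\E\|\W_n\|^4=O((SD/\rho)^2)$. Applying Cauchy--Schwarz on the exceptional event of \eqref{eq:link}, and using $D\le M$, we also obtain
\begin{align}\label{eq:mom}
\E\ip{\mathbf e}{\W_n}^2=O\big(\E[m_nb_n]+S\ell/\rho\big).
\end{align}

Let $j$ be the least index of a worker that raises \emph{hit} at $\zeta$, and let $\bd$ be the direction of its query. If there is none, put $j=1$ and $\bd=\mathbf 0$. For each $n$, the vector that equals $\bd$ when $j\ne n$ and $\mathbf 0$ otherwise is a valid choice of $\mathbf e$.

Let $\mathcal U$ be the event that the first hit occurs at a cheap tick satisfying (U). Steps 5 and 6 show that on $\mathcal U$, except with probability $0.03$, this tick is $\zeta$ and
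\begin{align}\label{eq:goal}
\sum_n\ip{\bd}{\W_n}\le O\big(\sqrt{SD/\rho}\big).
\end{align}

\subsection*{Step 5: Shared uplink}
On $\mathcal U$, no \emph{limit} flag precedes the hit, so the hit occurs at $\zeta$. Put $b_n'\triangleq\min\{b_n,\rho Dm_n/S\}$.

Suppose that $\sum_nb_n'\ge D$. Scale the $b_n'$ down so that they sum to $D$. Then $\sqrt{\rho m_nb_n'}\ge b_n'\sqrt{S/D}$, so the pairs $(\rho m_n,b_n')$ satisfy \eqref{eq:cond}. This contradicts (U). Hence $\sum_nb_n'<D$, and (U) gives $\sum_n\sqrt{\rho m_nb_n'}<\sqrt{SD}$. With $\mathcal I\triangleq\{n:b_n'<b_n\}$, these two inequalities yield
\[
\sum_{n\in\mathcal I}m_n<S/\rho,\qquad\sum_{n\notin\mathcal I}\sqrt{m_nb_n}<\sqrt{SD/\rho}.
\]
Apply \eqref{eq:norm} to $\mathcal I\cup\{j\}$ and \eqref{eq:link} to the other workers. This bounds the left side of \eqref{eq:goal} by $O(\sqrt{SD/\rho}+N\sqrt{S\ell/\rho})$. Since $N^2\ell\le D$, \eqref{eq:goal} follows.

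\subsection*{Step 6: Orthogonal uplinks}
Let $\Sigma(s)\triangleq\sum_nm_n(s)b_n(s)$. The thresholds are independent of the run. Given the run, the probability that $m_n(s)b_n(s)\le\eta_n$ for all $n$ is $e^{-\Sigma(s)/\bar\eta}$. This has two consequences.

First, (U) says that $\Sigma<SD/\rho$ at the hit. So, given any run in $\mathcal U$, the hit occurs at $\zeta$ with probability at least $0.99$. Second, consider the first tick at which $\Sigma$ exceeds a number $x$. Reaching it without a flag has probability at most $e^{-x/\bar\eta}$. Therefore
\begin{align}\label{eq:budget}
\E\sum_nm_nb_n\le\bar\eta.
\end{align}

Given $\bt$ and all the $\omega_n$, the density of $\Pi$ is a product. The factors for the uplink outputs and the flags of worker $n$ depend only on $(\bt,\omega_n,\Pi)$. The factors for the downlink depend only on $\Pi$. Hence $\omega_1,\dots,\omega_N$ are independent given $(\bt,\Pi)$. Also, $\W_n$ is a function of $(\bt,\omega_n,\Pi)$.

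Put $\bmu_n\triangleq\E[\W_n\mid\bt,\Pi]$. Whether a query ends at tick $s+1$ is decided by tick $s$, and its noise is fresh. So the processes $\W_n(s)$ are mutually orthogonal martingales, and $\zeta$ is a bounded stopping time. For $n\ne n'$, conditional independence then gives
\[
\E\ip{\bmu_n}{\bmu_{n'}}=\E\ip{\W_n}{\W_{n'}}=0.
\]
Apply \eqref{eq:mom} with $\mathbf e$ the direction of $\bmu_n$. By Jensen's inequality, \eqref{eq:budget} and $N\ell\le D$,
\begin{align}\label{eq:mu}
\E\Big\|\sum_n\bmu_n\Big\|^2=\sum_n\E\|\bmu_n\|^2=O(SD/\rho).
\end{align}

The index $j$ is a function of $\Pi$, and $\bd$ is a function of $(\bt,\Pi,\omega_j)$. Given these variables, the $\W_n$ with $n\ne j$ are independent with means $\bmu_n$. Hence
\[
\E\Big(\sum_{n\ne j}\ip{\bd}{\W_n}\Big)^2\le\E\Big\|\sum_{n\ne j}\bmu_n\Big\|^2+\E\sum_{n\ne j}\ip{\bd}{\W_n}^2=O(SD/\rho).
\]
For the first term we used $\|\sum_{n\ne j}\bmu_n\|^2\le2\|\sum_n\bmu_n\|^2+2\sum_n\|\bmu_n\|^2$ and \eqref{eq:mu}. For the second we used \eqref{eq:mom} and \eqref{eq:budget}. By Markov's inequality, the sum over $n\ne j$ is $O(\sqrt{SD/\rho})$ with probability at least $0.99$. Finally, $\|\W_j\|\le\sqrt{SD/\rho}$ by \eqref{eq:norm}. This proves \eqref{eq:goal}.

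\subsection*{Step 7: Conclusion}
Since $\lambda^2=O(1/S)$, \eqref{eq:post} and \eqref{eq:goal} give
\[
\ip{\bd}{\bt}\le O(\sqrt{D/\rho})+O(\sqrt{N\ell})<\sqrt{D_0}/24
\]
once $\rho$ and then $C_*$ are large. This contradicts \eqref{eq:hit}. So $\mathcal U$ has probability at most $0.03+O(1/M)$. Together with Step 3, the stage ends at a cheap tick with probability at most $1/10$.\hfill\IEEEQED

\end{document}
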